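\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{An Elementary Convergence Proof for Distributed Planar Formation Control of Unicycles and Cars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fathian, Safaoui, Summers, and Gans that unicycles and front-wheel drive cars under barycentric-coordinate-based (BCB) control approach the set of desired formations from every initial state. As in their work, the gain matrix is symmetric and negative semidefinite with this set as its kernel, and the velocity commands are applied directly, saturated, or passed through unknown stable first-order actuators with positive gains. The steering angle is unrestricted. The proof consists of differentiating two explicit functions and applying the Cauchy--Schwarz inequality. It needs no invariance principle, Barbalat's lemma, or switched systems theory, and it treats both vehicles at once. The same two functions show that the distance to the desired formations is $O(t^{-1/2})$, and an example with directly applied commands attains this rate. We also prove almost global convergence for unsaturated kinematic rear-wheel drive cars, and show that an additional claim of the original paper, global convergence under a bounded steering angle, is false.
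\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, formation control, nonholonomic vehicles, Lyapunov methods, convergence rate.
\end{IEEEkeywords}

\section{Introduction}

Teams of mobile robots that survey an area or carry a load often have to arrange themselves in a prescribed shape using only what each robot can see. For robots that can move in any direction, this can be done by gradient descent on a quadratic function of the positions. A wheeled vehicle cannot move sideways, so it uses the forward component of the descent direction to drive and the lateral component to turn. The energy of the team then decreases only while some vehicle is moving, and the difficulty is to show that the team does not come to rest too early.

In this work, we settle this point by a direct computation. We write down a function $W$ of the state that is bounded along each trajectory and satisfies
\begin{equation}\label{eq:idea}
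\dot W=\|u\|^2+O(\|v\|),
\end{equation}
where $u$ is the descent direction and $v$ is the vector of driving velocities. The time average of $\dot W$ is zero because $W$ is bounded. The time average of $\|v\|$ is zero because only finite energy can be dissipated. Hence $\|u\|^2$ has average zero, and the energy, being monotone, tends to zero.

\subsection{Related Work and Contributions}

The BCB control for single integrators is due to Lin et al.\ \cite{Lin}. Zhao et al.\ \cite{ZhaoSun,Zhao} showed how general gradient laws can be adapted to kinematic nonholonomic agents with velocity limits. Building on these works, Fathian et al.\ \cite{FSSG} established global convergence of the BCB control for unicycles and cars with unmodeled linear actuator dynamics \cite[Thms.~7 and 11]{FSSG}. This is the principal new convergence result of their paper, and we refer to it as the main theorem. They also treat the kinematic models \cite[Thms.~5, 6, 8--10]{FSSG}. Recent controllers that need no common orientation \cite{ZWG,Bautista} work on sparser graphs, but they are different laws and use communication.

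The simplest earlier proof of the main theorem that we know is the one in \cite{FSSG}. It applies LaSalle's invariance principle and then identifies the largest invariant set by a case distinction and a contradiction, once for each vehicle. The principle requires precompact trajectories. Since the energy is only semidefinite, a complete version of that proof must also factor out the kernel of the gain matrix and bound the angular velocities. For saturated inputs, \cite{FSSG} further invokes a stability theorem for switched systems. Our proof never considers limit sets or invariant sets, and the identity \eqref{eq:idea} replaces both the principle and the case analysis.

The energy functions that we use are those of \cite{FSSG}. Supplementing a weak Lyapunov function by a bounded auxiliary function is an idea of Matrosov \cite{Matrosov}, and systematic constructions are given in \cite{MazencNesic,MalisoffMazenc}. Obtaining decay rates from such cross terms is standard for damped wave equations and indirectly damped systems \cite{HarauxZuazua,HarauxJendoubi}. We use no theorem from these works. What we add is the particular function $W$, whose derivative takes two lines to compute.

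For the gain matrices of \cite{FSSG} (Assumption~\ref{as:gain} below), this paper provides
\begin{itemize}
\item An elementary proof of the main theorem under its original hypotheses (Theorem~\ref{thm:dyn}), and of its kinematic counterpart with saturated velocities and unrestricted steering angle (Theorem~\ref{thm:kin}).
\item The rate $O(t^{-1/2})$ in both settings, with an example showing that it is optimal in the kinematic one.
\item A proof of almost global convergence for unsaturated kinematic rear-wheel drive cars, and a counterexample to the bounded steering angle clause of \cite[Thm.~10]{FSSG}.
\end{itemize}
We do not revisit the parts of \cite{FSSG} on gain design, linear holonomic agents, switching topologies, or collision avoidance.

\subsection{Paper Organization}

Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:main} describes the vehicles and contains the whole convergence proof. Section~\ref{sec:ext} treats the rate, rear-wheel drive, and steering limits, none of which is needed for the main theorem.

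\section{Notation and Assumptions}\label{sec:notation}

There are $n\ge3$ agents with positions $q_i\in\R^2$, stacked into $q\in\R^{2n}$. Other quantities are stacked in the same way. Agent $i$ senses a fixed set $\mathcal N_i$ of neighbors and computes the BCB control vector
\[
u_i:=\sum_{j\in\mathcal N_i}A_{ij}\,(q_j-q_i),
\]
where each $A_{ij}\in\R^{2\times2}$ is a constant multiple of a rotation. In aggregate form, $u=Aq$. Let $\F\subset\R^{2n}$ consist of all translated, rotated, and nonnegatively scaled copies of a desired formation $q^*$. The following is the standing hypothesis of \cite[Secs.~V and VI]{FSSG}.

\begin{assumption}\label{as:gain}
The matrix $A$ is symmetric and negative semidefinite, and $\ker A=\F$.
\end{assumption}

As in \cite{FSSG}, the agents \emph{converge to the desired formation} if $\dist(q(t),\F)\to0$. The position, orientation, and scale of the formation are not prescribed.

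Let $\lambda$ and $\Lambda$ be the smallest and largest positive eigenvalues of $-A$, and let $V:=-\frac12q^\top Aq\ge0$. Diagonalizing $A$ gives
\begin{equation}\label{eq:spec}
2\lambda V\le\|u\|^2\le2\Lambda V,\qquad \lambda\dist(q,\F)^2\le2V .
\end{equation}
It therefore suffices to prove that $V\to0$.

Along a given trajectory, with driving velocities $v(t)\in\R^n$, we write
\[
f\simeq h\quad\text{if}\quad |f(t)-h(t)|\le C\|v(t)\|\ \text{ for all } t\ge0
\]
for some constant $C$, which may depend on the trajectory. Such relations can be added, and multiplied by bounded functions.

\section{Formation Control for Agents with Unicycle and Car Dynamics}\label{sec:main}

In this section, we write both vehicles in one form and prove convergence, first for saturated commands and then in the presence of actuator dynamics.

\subsection{Vehicle Dynamics}

Agent $i$ drives along $g_i:=[\cos\delta_i,\ \sin\delta_i]^\top$, and we put $g_i^\perp:=[-\sin\delta_i,\ \cos\delta_i]^\top$. Its motion is given by
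\begin{equation}\label{eq:vehicle}
\dot q_i=v_i\,g_i,\qquad \dot\delta_i=\omega_i+\kappa_i\,v_i .
\end{equation}
For a \emph{unicycle}, $\delta_i$ is the heading, $\omega_i$ is the angular velocity, and $\kappa_i=0$. For a \emph{front-wheel drive car} with wheelbase $l_i>0$, the point $q_i$ is the center of the front axle, $\delta_i$ is the direction of the front wheels, and $\kappa_i=\sin(\varphi_i)/l_i$, where the unrestricted steering angle obeys $\dot\varphi_i=\omega_i$. These are the models of \cite{FSSG}. We use only that $\kappa_i$ is bounded, so a team may contain both kinds of vehicle.

\subsection{Control Strategy}

The driving and turning commands are the two components of $u_i$ in the frame of the wheels,
\begin{equation}\label{eq:commands}
s_i:=g_i^\top u_i,\qquad r_i:=g_i^{\perp\top}u_i ,
\end{equation}
so that $\|u_i\|^2=s_i^2+r_i^2$. The closed loops in this section have locally Lipschitz right-hand sides of at most linear growth, so their solutions are unique and exist for all time.

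Since $A$ is symmetric,
\begin{equation}\label{eq:Vdot}
\dot V=-u^\top\dot q=-\sum_i v_is_i .
\end{equation}
Moreover, $\|\dot u\|=\|A\dot q\|\le\Lambda\|v\|$ and $\dot\delta_i\simeq\omega_i$. Hence, along any trajectory on which $u$ is bounded,
\begin{equation}\label{eq:rot}
\begin{aligned}
\dot s_i&=\dot\delta_i\,r_i+g_i^\top\dot u_i\simeq\omega_ir_i,\\
\dot r_i&=-\dot\delta_i\,s_i+g_i^{\perp\top}\dot u_i\simeq-\omega_is_i .
\end{aligned}
\end{equation}

\subsection{Robustness to Saturated Input}

Let $\sat_M(x)$ be the point of $[-M,M]$ nearest to $x$. In the kinematic model,
\begin{equation}\label{eq:kin}
v_i=\sat_{v_{\max}}(s_i),\qquad \omega_i=\sat_{\omega_{\max}}(r_i),
\end{equation}
where $v_{\max},\omega_{\max}\in(0,\infty]$. Infinite limits give the unsaturated control.

\begin{theorem}\label{thm:kin}
Under Assumption~\ref{as:gain}, unicycles and front-wheel drive cars \eqref{eq:vehicle} with the control \eqref{eq:commands}, \eqref{eq:kin} converge to the desired formation from every initial state.
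\end{theorem}

The only limiting argument in this proof and the next is the following.

\begin{lemma}\label{lem:avg}
Let $E\ge0$ and $W$ be continuously differentiable on $[0,\infty)$, with $W$ bounded. If
\begin{equation}\label{eq:two}
\dot E\le-\alpha\|v\|^2,\qquad \dot W\ge\gamma E-C\|v\|
\end{equation}
for constants $\alpha,\gamma,C>0$, then $E(t)\to0$.
\end{lemma}

\begin{proof}
By the first inequality, $E$ is nonincreasing and $\int_0^\infty\|v\|^2\le E(0)/\alpha$. Integrating the second over $[0,T]$ and using the Cauchy--Schwarz inequality gives
\[
\gamma\,T\,E(T)\le W(T)-W(0)+C\sqrt{T\,E(0)/\alpha}.
\]
Divide by $T$ and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kin}]
Since $v_is_i\ge v_i^2$, \eqref{eq:Vdot} gives $\dot V\le-\|v\|^2$, so $u$ is bounded by \eqref{eq:spec}. On a bounded range, saturation multiplies its argument by a factor that is at least some $\rho>0$. Thus $\omega_ir_i\ge\rho r_i^2$ and $|v_i|\ge\rho|s_i|$, and the latter gives $s_i^2\simeq0$. By \eqref{eq:rot}, the bounded function $W:=\sum_is_i$ satisfies
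\[
\dot W\simeq\sum_i\omega_ir_i\ge\rho\sum_ir_i^2\simeq\rho\|u\|^2\ge2\rho\lambda V .
\]
Lemma~\ref{lem:avg} with $E=V$ gives $V\to0$.
\end{proof}

\subsection{Robustness to Unmodeled Linear Actuator Dynamics}

Now let the velocities respond to the commands through
\begin{equation}\label{eq:dyn}
\dot v_i=-a_iv_i+b_is_i,\qquad \dot\omega_i=-c_i\omega_i+d_ir_i ,
\end{equation}
where the constants are unknown to the controller and may differ between agents. The next statement is the main theorem, \cite[Thms.~7 and 11]{FSSG}.

\begin{theorem}\label{thm:dyn}
Let Assumption~\ref{as:gain} hold and let $a_i,b_i,c_i,d_i>0$. Then unicycles and front-wheel drive cars \eqref{eq:vehicle} with the commands \eqref{eq:commands} and actuators \eqref{eq:dyn} converge to the desired formation from every initial state, and $v,\omega\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:Vdot} and \eqref{eq:dyn}, the energy $E:=V+\sum_iv_i^2/(2b_i)$ satisfies
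\[
\dot E=-\sum_i\frac{a_i}{b_i}\,v_i^2 .
\]
Hence $u$ and $v$ are bounded. So is
\begin{equation}\label{eq:filter}
\omega_i(t)=e^{-c_it}\omega_i(0)+d_i\int_0^te^{-c_i(t-\tau)}r_i(\tau)\,\mathrm d\tau ,
\end{equation}
and therefore so are $\dot\omega_i$ and $\dot s_i$, by \eqref{eq:dyn} and \eqref{eq:rot}. The product rule, together with \eqref{eq:rot} and \eqref{eq:dyn}, now gives
\begin{align}
\ddt\bigl[\omega_ir_i+c_is_i\bigr]&\simeq d_ir_i^2-\omega_i^2s_i,\label{eq:one}\\
\ddt\Bigl[\frac{v_i}{b_i}\,(d_is_i+\omega_i^2)\Bigr]&\simeq d_is_i^2+\omega_i^2s_i .\label{eq:other}
\end{align}
In \eqref{eq:one}, the terms $-c_i\omega_ir_i$ and $c_i\omega_ir_i$ have canceled. In \eqref{eq:other}, we used that $\dot v_i/b_i\simeq s_i$ and that $d_is_i+\omega_i^2$ has a bounded derivative.

Let $W_i$ be the sum of the two expressions in square brackets. Then $\dot W_i\simeq d_i\|u_i\|^2$, so the bounded function $W:=\sum_iW_i/d_i$ satisfies
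\[
\dot W\simeq\|u\|^2\ge2\lambda V\simeq2\lambda E .
\]
Lemma~\ref{lem:avg} gives $E\to0$. Thus $V$, $u$, and $v$ tend to zero, and then $\omega\to0$ by \eqref{eq:filter}.
\end{proof}

\begin{remark}
The function $W$ has a mechanical origin. If the positions were frozen, each $\delta_i$ would move like a damped pendulum driven by the torque $r_i$. The product $\omega_ir_i$ of velocity and torque is the usual cross term for such an oscillator, and $c_is_i$ cancels the friction. What is still missing from $d_i\|u_i\|^2$ in \eqref{eq:one} is a multiple of $s_i\simeq\dot v_i/b_i$, and \eqref{eq:other} supplies it by an integration by parts.
\end{remark}

\section{Extensions and Variations}\label{sec:ext}

In this section, we extract a rate from the proof and address the two remaining statements on cars in \cite{FSSG}.

\subsection{Convergence Rate}

\begin{theorem}\label{thm:rate}
Under the hypotheses of Theorem~\ref{thm:kin} or Theorem~\ref{thm:dyn}, every trajectory satisfies $\dist(q(t),\F)=O(t^{-1/2})$, with a constant that may depend on the trajectory.
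\end{theorem}

\begin{proof}
Both proofs established \eqref{eq:two} with $E\ge V$. If $E$ vanishes at some time, it remains zero, so assume $E>0$. After adding a constant to $W$, we may assume $W\ge C^2/(2\alpha\gamma)$. With $x:=\|v\|/E$,
\[
\ddt\,\frac WE\ge\gamma-Cx+\frac{C^2x^2}{2\gamma}=\frac\gamma2+\frac{(\gamma-Cx)^2}{2\gamma}\ge\frac\gamma2 .
\]
Hence $E(t)\le2W(t)/(\gamma t)=O(1/t)$, and \eqref{eq:spec} completes the proof.
\end{proof}

For the kinematic model, the exponent cannot be improved.

\begin{example}
Identify $\R^2$ with $\mathbb C$, let $\xi$ be a primitive cube root of unity, and put $z:=(1,\xi,\xi^2)$. Let $q^*$ be the complex conjugate of $z$, which is an equilateral triangle, and let $-A$ be the orthogonal projection onto $\mathbb Cz$. Its kernel is $\mathbb C(1,1,1)+\mathbb Cq^*=\F$, so Assumption~\ref{as:gain} holds.

Consider a single unsaturated kinematic unicycle with position $y$, direction $g$, and control vector $-y$. Then $q=q^*+yz$, $g_k=\xi^{k-1}g$ is a trajectory of a team of three such unicycles with gain matrix $A$. The commands $s,r$ of the single unicycle obey $\dot s=r^2-s$ and $\dot r=-rs$. If $r(0)\ne0$, then $r$ never vanishes and
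\[
\ddt\,\frac{e^{2s}}{r^2}=2e^{2s}.
\]
Since $s\to0$ by Theorem~\ref{thm:kin}, we get $2t\,r(t)^2\to1$. Therefore $\dist(q,\F)=\sqrt3\,|y|\ge\sqrt3\,|r|\ge t^{-1/2}$ for all large $t$.
\end{example}

\subsection{Rear-Wheel Drive Cars}

The closed loop for rear-wheel drive in \cite[Thm.~9]{FSSG} is the car model \eqref{eq:vehicle} with
\begin{equation}\label{eq:rear}
\omega_i=r_i,\qquad
v_i=\begin{cases}s_i&\text{if }\cos\varphi_i\ne0,\\ 0&\text{if }\cos\varphi_i=0.\end{cases}
\end{equation}
By a solution we mean a locally absolutely continuous curve $(q,\delta,\varphi)$ in $\R^{4n}$ that satisfies these equations at almost every time.

\begin{theorem}\label{thm:rear}
Under Assumption~\ref{as:gain}, for Lebesgue almost every initial state, cars \eqref{eq:vehicle} with the control \eqref{eq:commands}, \eqref{eq:rear} have a unique solution on $[0,\infty)$, and it converges to the desired formation.
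\end{theorem}

\begin{proof}
We compare \eqref{eq:rear} with the unsaturated front-wheel system, whose flow is smooth. An agent whose block row of $A$ is zero stays at rest in both systems. For any other agent, the map $q\mapsto u_i$ is onto, because a nonzero block is invertible. So $\nabla_qr_i\ne0$, and
\[
Z_i:=\{\cos\varphi_i=0,\ r_i=0\}
\]
is a closed submanifold of codimension two. Let $Z$ be the union of these sets. The states whose front-wheel trajectory meets $Z_i$ form a smooth image of the $(4n-1)$-dimensional manifold $\R\times Z_i$, which is a null set. Fix an initial state outside these null sets.

While a solution of either system avoids $Z$, we have $\dot\varphi_i=r_i\ne0$ at each zero of $\cos\varphi_i$, for every agent with a nonzero block row. These zeros are therefore isolated, and the two right-hand sides agree at almost every time. Consequently, the front-wheel trajectory solves \eqref{eq:rear}, and every solution of \eqref{eq:rear} coincides with it until that solution first reaches $Z$. By continuity this never happens, and Theorem~\ref{thm:kin} applies.
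\end{proof}

\subsection{Bounded Steering Angle}

In \cite[Thm.~10]{FSSG}, global convergence is asserted for kinematic cars with saturated velocities and, in addition, a steering limit $|\varphi_i|\le\varphi_{\max}$. Theorem~\ref{thm:kin} covers the saturated velocities. With the steering limit, the assertion fails.

\begin{example}
Take any $q\notin\F$. For each car, choose $\delta_i$ so that $u_i=\|u_i\|\,g_i^\perp$, and set $\varphi_i=\varphi_{\max}$. Then $s_i=0$, so no car drives. Also $r_i\ge0$, so each steering command is either zero or blocked by the limit. The team stays at $q$ forever. This constant trajectory is also a Filippov solution of the switched model used in \cite{FSSG}, in which the steering input is turned off for $|\varphi_i|>\varphi_{\max}$.
\end{example}

The main theorem has no steering limit and is not affected by this example.

\section{Concluding Remarks and Future Work}

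We proved the main theorem of \cite{FSSG} from the energy balance, the two relations \eqref{eq:one} and \eqref{eq:other}, and one integration. The difference between a car and a unicycle is a term of order $\|v\|$, which the argument discards, so both vehicles are covered together. The same inequalities gave a convergence rate.

We have not determined whether $q(t)$ tends to a single point of $\F$, or whether the rate in Theorem~\ref{thm:rate} is optimal in the presence of actuator dynamics. It would also be useful to find a modification of the control that restores global convergence when the steering angle is limited.

\end{document}
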